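# Lipschitz Regression with Tight and Loose Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

On an interval, least squares under a Lipschitz constraint adapts to zigzag signals whose slope matches the constraint. We ask whether it still pays to use the exact slope when the signal has $d$ variables and is evaluated at $p$ random sites. We determine, up to logarithms, the risk at every nonconstant piecewise affine signal under a loose constraint. It is $p^{-1/2}$ for $d=2$ and $p^{-3/(2d)}$ for $d\ge3$. At every zigzag, the exact constant helps by a power of $p$ for $d=2$, leaves the exponent unchanged for $d=3$, and hurts by a power of $p$ for all $d\ge4$. This reversal persists under Gaussian compression. The main tool is a variance bound of order $p^{-1/2}+p^{-2/d}$, valid at every Lipschitz signal. It improves the known bound $p^{-2/(d+2)}$ for all $d\ge3$.

## 1 INTRODUCTION

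Neykov [2019] considers a vector $\beta^*\in\mathbb R^p$ of function values, observed through Gaussian measurements

$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i\in[n],$$

and estimated over a convex set $K$ by

$$\widehat\beta\in\operatorname*{argmin}_{\beta\in K}\sum_{i\in[n]}(Y_i-X_i^\top\beta)^2.\tag{1.1}$$

That paper finds an adaptive regime for the set of $L$-Lipschitz sequences. If the signal has few affine pieces, all of slope $\pm L$, the rate is nearly parametric. The argument needs the tuning parameter $L$ to equal the slope exactly.

We study how much this knowledge is worth for functions of several variables. From dimension four on, least squares converges faster if the constant is overstated by any fixed factor.

### 1.1 Convex Sets and Signals of Interest

Let $d\ge2$, and let the sites $x_1,\dots,x_p$ be independent and uniform on $\Omega=[0,1]^d$. We take $\beta_i^*=f(x_i)$ and

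$$K_L:=\{\beta\in\mathbb R^p:|\beta_i-\beta_j|\le L|x_i-x_j|\text{ for all }i,j\},$$

where $|\cdot|$ is the Euclidean norm.

A continuous $f$ is *piecewise affine* if $\Omega$ is a union of convex polytopes $P_1,\dots,P_\ell$ with disjoint nonempty interiors, and $f$ has constant gradient $v_k$ on $P_k$. It is a *zigzag* if all the $|v_k|$ are equal and nonzero. Examples are a nonconstant linear function, the largest coordinate of $x$, and the distance from $x$ to $\partial\Omega$. The constraint is *tight* if $L=\operatorname{Lip}(f)$ and *loose* if $L>\operatorname{Lip}(f)$.

### 1.2 Contributions and Related Work

The closest work is Wang [2026], on the model in which each $f(x_i)$ is observed with Gaussian noise. There the minimax risk is $p^{-2/(d+2)}$. Wang proves three results relevant here.

- The worst-case risk of least squares is $p^{-1/d}$, up to a logarithm when $d=2$.
- Its variance is $O(p^{-2/(d+2)})$. Kur et al. [2023] earlier bounded the variance by the minimax rate for general convex classes.
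- At the tight ramp $f(x)=Lx^{(1)}$, with $x^{(1)}$ the first coordinate, the risk has the order in Theorem 3.1 below. Wang also finds the exact logarithms.

Theorem 3.1 thus only extends Wang's exponents to all zigzags. To our knowledge the variance bound (Theorem 2.1), the rates under a loose constraint (Theorem 2.2) and the resulting reversal are new. Al-Ghattas [2026] showed by constructed examples in fixed dimension that tightening a correct convex constraint can increase risk. Here it happens for a standard estimator, at a fixed signal and noise level, by a power of $p$.

Several ideas come from elsewhere. Reading the risk from the optimal value of the program follows Chatterjee [2014]. Lemma B.3 is modeled on Gaussian domination [Fröhlich et al., 1976]. It moves points along the gradient of a solution to Poisson's equation, as in random matching [Ambrosio et al., 2019]. The exponents of Theorem 2.1 parallel those for random-field surfaces with uniformly convex interactions [Dario et al., 2023]. Comparing boundary conditions is standard in homogenization [Dal Maso and Modica, 1986]. The elongated perturbations used for $d=2$ are in the spirit of Leighton and Shor [1989].

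### 1.3 Notation

Put $\eta=p^{-1/d}$. We write $\langle u,v\rangle$ and $\|u\|_2$ for the inner product and norm of $L^2(\Omega)$. Their empirical versions are $\langle u,v\rangle_p=p^{-1}\sum_iu(x_i)v(x_i)$ and $\|u\|_p$, which we also apply to vectors. The volume of a set $D$ is $|D|$.

Constants $c,C>0$ may depend on $d,L,f$, and $p$ is large. **The symbol $\lesssim$ hides logarithms:** $s\lesssim t$ means $s\le C(\log p)^Ct$. We write $s\simeq t$ if $s\lesssim t\lesssim s$, and $s\asymp t$ for comparability up to constants only. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-c\log^2p}$.

### 1.4 Organization

Section 2 states the two general results. Section 3 treats zigzags and returns to Gaussian measurements. Section 4 lists what remains open. All proofs are in the appendices.

## 2 MODEL BACKGROUND AND GENERAL RESULTS

We first work with direct observations

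$$y_i=f(x_i)+\xi_i,\qquad i\in[p],$$

where the $\xi_i$ are independent standard Gaussians, independent of the sites. Let $\widehat\theta$ be the Euclidean projection of $y$ onto $K_L$. Define

$$\widehat f(x)=\min_i\{\widehat\theta_i+L|x-x_i|\},\qquad \bar f=\mathbb E\widehat f,\qquad R_L(f)=\mathbb E\|\widehat f-f\|_p^2.$$

Expectations are over both the sites and the noise.

**Theorem 2.1** (Variance Bound)**.** For every $L$-Lipschitz $f$, w.h.p. and in expectation,

$$\|\widehat f-\bar f\|_2^2+\|\widehat f-\bar f\|_p^2\lesssim p^{-1/2}+p^{-2/d}.$$

The constants depend only on $d$ and $L$. For $f=0$ we have $\mathbb E\|\widehat f-\bar f\|_p^2\ge cp^{-2/d}$, so the exponent is optimal for $d\ge4$.

For $d\ge4$, then, the estimate fluctuates only on the scale of the spacing between sites. The proof uses a flow that moves sites and noise together while preserving their joint law. This converts a smooth change of the signal into a displacement of the sites, whose cost is of second order.

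**Theorem 2.2** (Loose Constraint Rate)**.** Let $f$ be piecewise affine and nonconstant, and fix $L>\operatorname{Lip}(f)$. Then

$$R_L(f)\simeq\begin{cases}p^{-1/2},&d=2,\\ p^{-3/(2d)},&d\ge3.\end{cases}$$

For $d=3,4,5$ this is faster than the minimax rate, even though $\beta^*$ is an interior point of $K_L$ and its tangent cone is all of $\mathbb R^p$. For $d\ge7$ it is slower than the minimax rate, even at linear signals.

The exponent has a simple explanation, which Appendix C makes rigorous. By fitting noise at scale $\eta$, a function of average slope $w$ earns an amount $S(w)\lesssim\eta$ per unit volume, and $S$ is concave. Bending the function inside an affine piece therefore earns nothing. Flattening a kink in a layer of width $t$ earns about $\eta t$ and costs $t^3$ in squared error. The balance is $t=\eta^{1/2}$, which gives error $\eta^{3/2}$.

## 3 THE ZIGZAG EXAMPLE

### 3.1 Exact Tuning

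**Theorem 3.1** (Tight Constraint Rate)**.** Let $f$ be a zigzag and $L=\operatorname{Lip}(f)$. Then

$$R_L(f)\simeq\begin{cases}p^{-3/4},&d=2,\\ p^{-4/(3d-1)},&d\ge3.\end{cases}$$

Under a tight constraint, the estimate makes room to fit noise by lowering its slope. For $d\ge4$ the resulting bias extends over the whole domain and exceeds the bias near the kinks. Dividing the rates in Theorems 3.1 and 2.2 answers our question.

**Corollary 3.2** (Risk Reversal)**.** Let $f$ be a zigzag with $\operatorname{Lip}(f)=L_0$, and fix $L>L_0$. Up to logarithms:

| | tight risk $R_{L_0}(f)$ | loose risk $R_L(f)$ | tight / loose |
|---|---|---|---|
| $d=2$ | $p^{-3/4}$ | $p^{-1/2}$ | $p^{-1/4}$ |
| $d=3$ | $p^{-1/2}$ | $p^{-1/2}$ | $1$ |
| $d\ge4$ | $p^{-4/(3d-1)}$ | $p^{-3/(2d)}$ | $p^{(d-3)/(2d(3d-1))}$ |

### 3.2 What if the Values are Compressed?

We return to (1.1). Since $|\beta^*|^2$ has order $p$, we scale the noise to keep the signal-to-noise ratio of constant order.

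**Corollary 3.3** (Reversal under Gaussian Design)**.** Let $d\ge4$ and let $f$ be a zigzag. Let $X_i\sim\mathcal N(0,\mathbf I_p)$ and $\varepsilon_i\sim\mathcal N(0,p\sigma^2)$ be independent of each other and of the sites, with $\sigma>0$ fixed. Suppose $n/p$ has a limit in $(0,\infty)$. With probability tending to one, the estimate (1.1) over $K_L$ satisfies

$$\frac{|\widehat\beta-\beta^*|^2}{p}\simeq\begin{cases}p^{-4/(3d-1)},&L=\operatorname{Lip}(f),\\ p^{-3/(2d)},&L>\operatorname{Lip}(f).\end{cases}$$

Here constants may also depend on $\sigma$ and $\lim n/p$.

## 4 DISCUSSION

Exact tuning stops being an advantage in dimension three and becomes a disadvantage above it. The exponent in the reversal is small, for instance $1/88$ when $d=4$, so we make no claim about moderate $p$.

We have not determined the logarithmic factors, nor the risk at constant or curved signals. The proofs use random uniform sites in an essential way, and the case of a regular grid remains open.

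## A PRELIMINARY ESTIMATES

We may assume $f(0)=0$. Put $h=\widehat f-f$ and

$$F(u)=\langle\xi,u\rangle_p-\tfrac12\|u\|_p^2.$$

Then $h$ maximizes $F$ over all $u$ for which $f+u$ is $L$-Lipschitz. For each such $u$, strong concavity gives

$$F(h)-F(u)\ge\tfrac12\|h-u\|_p^2.\tag{A.1}$$

Optimizing over constant shifts gives $\langle1,h\rangle_p=\langle1,\xi\rangle_p$, so

$$\|h\|_\infty\le|\langle1,\xi\rangle_p|+2L\sqrt d.\tag{A.2}$$

We intersect at most polynomially many high probability events. Every quantity bounded on such an event has a polynomially bounded second moment. The complement therefore contributes less than any negative power of $p$ to its expectation, and we omit such terms.

**Lemma A.1** (Norm Comparison)**.** W.h.p., for all Lipschitz $u,v$ on $\Omega$,

$$|\langle u,v\rangle_p-\langle u,v\rangle|\le\frac{\|u\|_2^2+\|v\|_2^2}{\log^2p}+C(\log p)^C\eta^2(\operatorname{Lip}u+\operatorname{Lip}v)^2.$$

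*Proof.* Partition $\Omega$ into equal cubes of volume $\asymp\log^6p/p$. By Chernoff's bound, w.h.p. each cube contains its expected number of sites up to a factor $1\pm1/(4\log^2p)$. The two squared norms of any function that is constant on each cube then agree up to this factor. A Lipschitz $u$ is uniformly within $\lesssim\eta\operatorname{Lip}u$ of such a function. Young's inequality gives the claim for $u=v$ with first term $\|u\|_2^2/\log^2p$, and polarization gives the rest. ∎

Write $u_B$ for the average of $u$ over $B$, and $\operatorname{osc}_Bu=\sup_Bu-\inf_Bu$.

**Lemma A.2** (Multiplier Bound)**.** Fix a Borel set $E$ and a box $B_0\subset\mathbb R^d$ of any orientation, with $1/p\le|B_0|\le C$. Let $\mathcal B$ consist of $B_0$ and all boxes of volume at least $1/p$ obtained from it by repeatedly halving every side. W.h.p., for all continuous $u$,

$$|\langle\xi,u1_{B_0\cap E}\rangle_p|\lesssim\sqrt{|B_0|/p}\,|u_{B_0}|+\sum_{B\in\mathcal B}\sqrt{|B|/p}\,\operatorname{osc}_Bu.\tag{A.3}$$

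In particular, for a cube $Q$ of side $t\in[\eta,C]$ and all $C$-Lipschitz $u$,

$$|\langle\xi,u1_{Q\cap E}\rangle_p|\lesssim\eta|Q|\,(1+|u_Q|/t).\tag{A.4}$$

*Proof.* W.h.p. each $B\in\mathcal B$ contains $\lesssim p|B|$ sites, $\max_i|\xi_i|\le\log p$, and $|\langle\xi,1_{B\cap E}\rangle_p|\lesssim\sqrt{|B|/p}$. Write $u$ as $u_{B_0}$, plus the successive differences of its box averages, plus a remainder on the smallest boxes. A difference is bounded by the oscillation on the parent box, and the remainder by the oscillation on its own box. The smallest boxes have volume $\asymp1/p$, so (A.3) follows.

For a cube $B$ of side $s\ge\eta$ we have $\sqrt{|B|/p}=|B|(\eta/s)^{d/2}\le|B|\eta/s$. Summing over the $O(\log p)$ levels gives (A.4). ∎

## B PROOF OF THEOREM 2.1

The lower bound is proved in Appendix D. For the upper bound we treat two settings at once, since Appendix C needs the second.

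- **Cube.** Here $w=0$, $\mathsf c(z)=L|z|$ and $a=1+3L\sqrt d$, and $f$ is $L$-Lipschitz.
- **Torus.** Here $|w|<L$, $\mathsf c(z)=\min_{k\in\mathbb Z^d}\{L|z+k|-w\cdot(z+k)\}$, $0<a\le1$ and $f=0$. All functions are $\mathbb Z^d$-periodic.

Let $\mathcal G$ be the set of $g$ with $|g|\le a$ and $g(x)-g(x')\le\mathsf c(x-x')$ for all $x,x'$. The latter condition says that $g$ is Lipschitz with $|w+\nabla g|\le L$ a.e. Define

$$V_w(x,y)=\max_{g\in\mathcal G}\frac1p\sum_i\Big(y_ig(x_i)-\tfrac12g(x_i)^2\Big).$$

The cost $\mathsf c$ satisfies the triangle inequality. Hence any vector $\beta$ obeying the constraints at the sites extends to a member of $\mathcal G$, namely $\min_i\{\beta_i+\mathsf c(\cdot-x_i)\}$ truncated to $[-a,a]$. Let $\widehat g$ be this extension of the optimal vector for $y_i=f(x_i)+\xi_i$. Put $\bar g=\mathbb E\widehat g$ and $\tilde g=\widehat g-\bar g$.

**Proposition B.1.** In both settings, w.h.p. $\|\tilde g\|_2\lesssim\zeta:=\eta+\eta^{d/4}$.

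On the cube, (A.2) shows that $\widehat g=\widehat f$ w.h.p. The proposition and Lemma A.1 thus give the upper bound in Theorem 2.1.

### B.1 Moving the Sites

Let $d_i$ be the distance on the torus from $x_i$ to the nearest other site. It is independent of $(x_i,\xi_i)$, and $\mathbb P(d_i\le t)\le Cpt^d$. Since $d\ge2$, it follows that $\mathbb E\,d_i^{-1}\le C/\eta$.

**Lemma B.2.** Given distinct sites and $y$, there is $r\in\mathbb R^p$ with

$$\frac1p\sum_i|y_i-r_i|\le\frac{V_w(x,y)}a+\frac a2\tag{B.1}$$

such that, for all displacements $\Delta_i^\pm$ and all $b$ with $|w\pm b|<L$,

$$\begin{aligned}&V_{w+b}(x+\Delta^+,y)+V_{w-b}(x+\Delta^-,y)-2V_w(x,y)\\&\quad\le\frac Cp\sum_i(|y_i|+a)\Big(|\Delta_i^++\Delta_i^-|+\frac{|\Delta_i^+|^2+|\Delta_i^-|^2}{d_i}\Big)-\frac1p\sum_ir_i\,b\cdot(\Delta_i^+-\Delta_i^-).\end{aligned}$$

On the cube we take $b=0$ and require the displaced sites to lie in $\Omega$.

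*Proof.* Let $H(t)=\max_{|s|\le a}(ts-s^2/2)$. Lagrange duality gives

$$pV_w(x,y)=\min_{\pi\ge0}\Big\{\sum_{i\ne j}\pi_{ij}\mathsf c(x_i-x_j)+\sum_iH(y_i-r_i)\Big\},\qquad r_i=\sum_j(\pi_{ij}-\pi_{ji}).$$

Take a minimizer of least total mass. Since $H(t)\ge a|t|-a^2/2$, we get (B.1).

Suppose $\pi_{ij}$ and $\pi_{jk}$ were both positive. We could send some mass directly from $i$ to $k$, or cancel it if $i=k$. This would lower the total mass without raising the cost. So no index both sends and receives, and $\sum_j(\pi_{ij}+\pi_{ji})=|r_i|$.

The optimal $\beta_i$ is $y_i-r_i$ truncated to $[-a,a]$. If $r_i>0$, complementary slackness gives $\beta_i-\beta_j=\mathsf c(x_i-x_j)>0$ for some $j$. Then $\beta_i>-a$, so $r_i<y_i+a$. The case $r_i<0$ is symmetric. Hence $|r_i|\le|y_i|+a$.

Now use this $\pi$ in both displaced problems. For a pair $i,j$, let $z$ be the representative of $x_i-x_j$ that attains $\mathsf c$, so that $|z|\ge\max(d_i,d_j)$. Put $D^\pm=\Delta_i^\pm-\Delta_j^\pm$. We have $|z+D|\le|z|+z\cdot D/|z|+|D|^2/(2|z|)$. The two new costs of the pair therefore sum to at most

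$$2\mathsf c(z)+2L|D^++D^-|+L\frac{|D^+|^2+|D^-|^2}{2|z|}-b\cdot(D^+-D^-).$$

Multiply by $\pi_{ij}$ and sum. ∎

### B.2 Perturbing the Signal

For a deterministic function $\psi$, define

$$\Phi_\psi(g)=\langle y+\psi,g-\bar g\rangle_p-\tfrac12\|g\|_p^2+\tfrac12\|\bar g\|_p^2,$$

$$Z=\Phi_0(\widehat g),\qquad Z_A(\psi)=\max\{\Phi_\psi(g):g\in\mathcal G,\ \|g-\bar g\|_2\le A\}.$$

Put $A_0^2=\mathbb E\|\tilde g\|_2^2$. Throughout, $A\ge\max(\eta,A_0/2)$.

**Lemma B.3.** Let $J$ be a smooth vector field, periodic on the torus or tangent to the faces of the cube. Suppose $\psi=\operatorname{div}J$ satisfies $|\psi|\le1$. Then

$$\mathbb EZ_A(\psi)-\mathbb EZ-\mathbb E\langle\psi,\tilde g\rangle_p\lesssim\frac{\|J\|_2^2}\eta+\|J\|_2\|\nabla J\|_2+A\|J\|_2(1+\|\nabla\psi\|_\infty).$$

*Proof.* On $\Omega\times\mathbb R$ consider the flow

$$\dot x=\xi J(x),\qquad\dot\xi=\psi(x).$$

If $\phi$ is the standard Gaussian density, then $\operatorname{div}_x(\phi\,\xi J)+\partial_\xi(\phi\,\psi)=0$. So the flow preserves the law of $(x_i,\xi_i)$.

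Let $(x_i^\pm,\xi_i^\pm)$ be the image of $(x_i,\xi_i)$ at time $\mp1$. Put $\Delta_i^\pm=x_i^\pm-x_i$, computed in $\mathbb R^d$. Along a trajectory, $|\xi(t)-\xi(0)|\le1$ for $|t|\le1$, and $\ddot x=\psi J+\xi^2(\nabla J)J$. Also

$$\Delta_i^++\Delta_i^-=\int_{-1}^1(1-|t|)\,\ddot x_i(t)\,dt.$$

Integrating in time and using invariance, we obtain

$$\mathbb E(|y_i|+a)|\Delta_i^\pm|^2\le C\|J\|_2^2,\qquad\mathbb E(|y_i|+a)|\Delta_i^++\Delta_i^-|\le C\|J\|_2\|\nabla J\|_2.\tag{B.2}$$

Define $e_i^\pm$ by $f(x_i^\pm)+\xi_i^\pm\pm\psi(x_i^\pm)=y_i+e_i^\pm$. Then $|e_i^\pm|\le(L+\|\nabla\psi\|_\infty)\int_{-1}^1|\dot x_i|\,dt$, so

$$(\mathbb E|e_i^\pm|^2)^{1/2}\le C(1+\|\nabla\psi\|_\infty)\|J\|_2.\tag{B.3}$$

For any $g\in\mathcal G$, the value of $\Phi_{\pm\psi}(g)$ at the sample $(x^\pm,\xi^\pm)$ is at most

$$V_w(x^\pm,y)+\frac1p\sum_i\Big(-y_i\bar g(x_i^\pm)+\tfrac12\bar g(x_i^\pm)^2+e_i^\pm(g-\bar g)(x_i^\pm)\Big).\tag{B.4}$$

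The left side of the lemma equals $\mathbb EZ_A(\psi)+\mathbb E\Phi_{-\psi}(\widehat g)-2\mathbb EZ$. Evaluate these three expectations at the samples $(x^+,\xi^+)$, $(x^-,\xi^-)$ and $(x,\xi)$, which have the same law. Apply (B.4) to the first two. The terms in $\bar g^2$ cancel, and three contributions remain.

1. The second difference of $V_w$ has expectation at most $C(\|J\|_2^2/\eta+\|J\|_2\|\nabla J\|_2)$. This follows from Lemma B.2, (B.2) and the independence of $d_i$ from $(x_i,\xi_i)$.

2. The terms in $e^\pm$ contribute $\lesssim A\|J\|_2(1+\|\nabla\psi\|_\infty)$ by (B.3) and Cauchy–Schwarz. Indeed, Lemma A.1 gives $\mathbb E\|g-\bar g\|_p^2\lesssim A^2$ for both choices of $g$.

3. Put $y_1^-=f(x_1^-)+\xi_1^-$. By invariance, the remaining term is
$$-\mathbb E\,y_1\big(\bar g(x_1^+)+\bar g(x_1^-)-2\bar g(x_1)\big)=\mathbb E(y_1^--y_1)\big(\bar g(x_1^-)-\bar g(x_1)\big).$$
Since $f$ and $\bar g$ are Lipschitz, this is at most $C(\|\psi\|_2+\|J\|_2)\|J\|_2$. Finally, $\|\psi\|_2\le C\|\nabla J\|_2$. ∎

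**Lemma B.4.** Let $\Psi$ be a set of functions bounded by $1$ in a linear space of dimension $m$. W.h.p.,

$$\sup_{\psi\in\Psi}\{Z_A(\psi)-\mathbb EZ_A(\psi)\}\lesssim A\sqrt{m/p},\qquad\mathbb EZ-Z\lesssim p^{-1/2}.$$

*Proof.* The $i$th summand of $p\Phi_\psi(g)$ is at most $C(1+|\xi_i|)|g-\bar g|(x_i)$ in absolute value. The second claim follows from the bounded differences inequality after truncating the $\xi_i$ at $\pm\log p$.

For the first claim we use Boucheron et al. [2003, Corollary 3]. Let $W$ be a function of independent variables, let $W^{(i)}$ be its value after resampling the $i$th one, and let $\mathbb E'$ average over the resampling. If $\sum_i\mathbb E'(W-W^{(i)})_+^2\le v$ almost surely, then $\mathbb P(W>\mathbb EW+t)\le e^{-t^2/(4v)}$.

Partition $\Omega$ into equal cells of side $\asymp\eta$. Discard index $i$ if $|\xi_i|>\log p$ or if its cell contains more than $\log^2p$ sites. Let $W$ be $Z_A(\psi)$ computed from the remaining summands. W.h.p. nothing is discarded, and this event does not depend on $\psi$.

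For a maximizer $g$ of $W$, put $M_Q=\sup_Q|g-\bar g|$ for each cell $Q$. Then $\sum_QM_Q^2\le Cp(A^2+\eta^2)\le CpA^2$. In any configuration, cell $Q$ contributes $\lesssim M_Q/p$ in absolute value to the objective at this $g$.

Resampling index $i$ affects only its old cell $Q$ and its new cell $Q'$. If $Q$ held more than $\log^2p+1$ sites, it contributes zero both before and after. Thus

$$(W-W^{(i)})_+\lesssim p^{-1}\big(M_Q1\{Q\text{ holds at most }\log^2p+1\text{ sites}\}+M_{Q'}\big).$$

Squaring and summing gives $v\lesssim A^2/p$.

Take a union bound over a $1/p$-net of $\Psi$ in the supremum norm, which needs at most $(3p)^m$ points. The map $\psi\mapsto Z_A(\psi)$ is $2a$-Lipschitz in this norm, and $1/p\le A\sqrt{m/p}$. This proves the claim. ∎

### B.3 Proof of Proposition B.1

On the cube, extend functions by reflection to even $2$-periodic ones. In both settings, let $T_N$ be the Fourier projection onto indices $|k|_\infty\le N$. Fix a dyadic $N_0\asymp\eta^{-1/2}$. Split $\tilde g$ orthogonally into

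- a low band $T_{N_0}\tilde g$, to which we assign $N=N_0$;
- high bands $(T_{2N}-T_N)\tilde g$, for dyadic $N\in[N_0,1/\eta]$;
- a remainder.

The norm of $T_N$ on $L^\infty$ is at most $C\log^dN$. With Jackson's inequality this gives $\|\tilde g-T_N\tilde g\|_\infty\lesssim1/N$, so the remainder is uniformly $\lesssim\eta$. There is also a fixed power $\Lambda_0$ of $\log p$ such that every band $u$ has $\|u\|_\infty,\|\nabla u\|_\infty\le\Lambda_0$, and every high band has $\|u\|_\infty\le\Lambda_0/N$.

Fix $A\ge\max(\zeta,A_0/2)$ and a band. Let $\mathcal U$ be the deterministic set of trigonometric polynomials $u$ in that band which obey these bounds and have $\|u\|_2\le A$. On the cube we also require them to be even in each coordinate.

Let $\Lambda$ be a large power of $\log p$, chosen below. No factor hidden in $\lesssim$ depends on $\Lambda$ until that choice is made. For $u\in\mathcal U$ put

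$$\psi=\theta u,\qquad\theta=\eta N^2/\Lambda,$$

so that $|\psi|\le1$. We claim that

$$\mathbb EZ_A(\psi)-\mathbb EZ-\mathbb E\langle\psi,\tilde g\rangle_p\lesssim\theta A^2/\Lambda.\tag{B.5}$$

For the low band, strong concavity gives $Z_A(\psi)\le Z+\langle\psi,\tilde g\rangle_p+\frac12\|\psi\|_p^2$. Since $\theta\asymp1/\Lambda$, this proves (B.5).

For a high band, let $J$ be the gradient of the periodic function whose Laplacian is $\psi$. On the cube, $J$ is tangent to the faces by evenness. Parseval's identity gives $\|J\|_2\le\theta A/N$ and $\|\nabla J\|_2\le\theta A$. Lemma B.3 then bounds the left side of (B.5) by

$$\lesssim\theta A^2\Big(\frac\theta{\eta N^2}+\frac\theta N+\frac{1+\theta\Lambda_0}N\Big)\lesssim\frac{\theta A^2}\Lambda.$$

If $\|\tilde g\|_2\le A$, then $\theta\langle u,\tilde g\rangle_p\le Z_A(\psi)-Z$. Apply Lemma B.4 with $m\le CN^d$. We have $p^{-1/2}\le CA\sqrt{N^d/p}$ because $A\ge\eta^{d/4}$. Moreover,

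$$\theta^{-1}\sqrt{N^d/p}=\Lambda\eta(\eta N)^{d/2-2}\le C\Lambda\zeta.$$

So w.h.p., if $\|\tilde g\|_2\le A$, then simultaneously for all $u\in\mathcal U$,

$$\langle u,\tilde g\rangle_p-\mathbb E\langle u,\tilde g\rangle_p\lesssim A^2/\Lambda+\Lambda A\zeta.$$

Apply Lemma A.1 to both terms on the left, and note that $\mathbb E\langle u,\tilde g\rangle=0$ for deterministic $u$. Then take $u$ to be the band of $\tilde g$ itself. We obtain

$$\|u\|_2^2=\langle u,\tilde g\rangle\le\frac{CA^2}{\log^2p}+\Lambda_1\Big(\frac{A^2}\Lambda+\Lambda A\zeta\Big),$$

where $\Lambda_1$ is a power of $\log p$ independent of $\Lambda$.

Choose $\Lambda\ge\Lambda_1\log^2p$ large, and set $A_*=\max(A_0/2,\Lambda^2\zeta)$. For $A\ge A_*$, sum over the $O(\log p)$ bands and add the remainder. W.h.p., $\|\tilde g\|_2\le A$ then implies $\|\tilde g\|_2^2\le CA^2/\log p<A^2/4$.

Since $\|\tilde g\|_2\le2a$, applying this to the $O(\log p)$ relevant values $A=2^kA_*$ gives $\|\tilde g\|_2\le A_*$ w.h.p. Taking expectations yields $A_0^2\le A_0^2/4+2\Lambda^4\zeta^2$. Hence $A_*\lesssim\zeta$. ∎

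## C PROOF OF THEOREM 2.2

Put $\kappa=(L-\operatorname{Lip}f)/2$, and fix $a\in[\eta^{2/3},1]$. Let $u_w$ be the torus maximizer $\widehat g$ with slope $w$, and put

$$S(w)=\mathbb EF(u_w)=\mathbb EV_w(x,\xi).$$

For a ball or polyhedral region $D\subset\Omega$ and $|w|\le L-\kappa$, define

$$U(D,w)=\max\{F(u):u\text{ Lipschitz},\ u=0\text{ off }\operatorname{int}D,\ |u|\le a,\ |w+\nabla u|\le L\text{ a.e.}\}.$$

Let $m_D(t)=|\{x\in\mathbb R^d:\operatorname{dist}(x,\partial D)\le t\}|$. Put

$$\rho=\min\{a,\kappa\operatorname{dist}(\cdot,\partial D+\mathbb Z^d)\},$$

and let $u^\rho$ be $u$ truncated pointwise to $[-\rho,\rho]$. Almost everywhere, $\nabla u^\rho$ is $\nabla u$ or $\pm\nabla\rho$. So this truncation preserves the condition $|w+\nabla u|\le L$.

### C.1 Changing the Boundary Condition

**Lemma C.1.** Let $E=D$ or $E=\Omega\setminus D$. W.h.p., for all $2L$-Lipschitz $u$ and all $t\in[\eta^{2/3},a]$,

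$$F(u1_E)-F(u^\rho1_E)\lesssim\eta\big(m_D(Ct)+\|u\|_2^2/t^2\big).$$

The last term may be omitted if $|u|\le t$.

*Proof.* Since $|u^\rho|\le|u|$, the left side is at most $\langle\xi,(u-u^\rho)1_E\rangle_p$. Partition $\Omega$ into dyadic cubes of side $\asymp t$ on which $u$ oscillates by at most $t/2$. By (A.4), a cube $Q$ on which $u\not\equiv u^\rho$ contributes $\lesssim\eta|Q|(1+\sup_Q|u|/t)$.

If $\sup_Q|u|>t$, this contribution is $\lesssim\eta t^{-2}\int_Qu^2$. Otherwise $\rho<t\le a$ somewhere in $Q$. Then $Q$ lies within $Ct$ of $\partial D+\mathbb Z^d$, and it contributes $\lesssim\eta|Q|$. ∎

The function $u_w^\rho1_D$ is admissible for $U(D,w)$. Conversely, the maximizer for $U(D,w)$, continued by $u_w^\rho$ outside $D$, is admissible on the torus. These two facts give

$$F(u_w^\rho1_D)\le U(D,w)\le F(u_w1_D)+\big[F(u_w1_{\Omega\setminus D})-F(u_w^\rho1_{\Omega\setminus D})\big].\tag{C.1}$$

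The pair $(\xi_i,u_w(x_i))$ depends on the sites only through their differences modulo $\mathbb Z^d$. It is therefore independent of $x_i$, and $\mathbb EF(u_w1_D)=|D|S(w)$. By (C.1) and Lemma C.1 with $t=a$,

$$\big|\mathbb EU(D,w)-|D|S(w)\big|\lesssim\eta\,m_D(Ca).\tag{C.2}$$

Finally, on each piece $P_k$ the function $h^\rho1_{P_k}$ is admissible for $U(P_k,v_k)$, and $m_{P_k}(Ct)\le C't$. So w.h.p., for all $t\in[\eta^{2/3},a]$,

$$F(h)-\sum_kU(P_k,v_k)\lesssim\eta\big(t+\|h\|_2^2/t^2\big).\tag{C.3}$$

### C.2 The Upper Bound

Take $a=1$. By translation invariance, $\mathbb Eu_w$ is a constant function. The map $(x_i,\xi_i)\mapsto(-x_i,-\xi_i)$ preserves the law of the sample on the torus and changes the sign of the fitted values. Hence $\mathbb E\langle1,u_w\rangle_p=0$. Proposition B.1 and Lemma A.1 now give $|\mathbb Eu_w|\lesssim\zeta$, and therefore $\|u_w\|_2+\|u_w\|_p\lesssim\zeta$ w.h.p.

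Let $u=\sum_ku_{v_k}^\rho1_{P_k}$, where each truncation is relative to its own piece. Then $f+u$ is $L$-Lipschitz and $\|u\|_p\lesssim\zeta$. By (C.1) and Lemma C.1,

$$\sum_kU(P_k,v_k)-F(u)\lesssim\eta(t+\zeta^2/t^2).$$

Put $s=\max(\|h\|_2,\zeta)$, which is w.h.p. bounded by a constant because of (A.2). Choose $t\asymp s^{2/3}$. Combining the last display with (A.1), (C.3) and Lemma A.1 gives

$$s^2\lesssim\zeta^2+\eta s^{2/3}.$$

Thus $s^2\lesssim\zeta^2+\eta^{3/2}\asymp p^{-1/2}+p^{-3/(2d)}$. Lemma A.1 converts this into the upper bound on $R_L(f)$.

### C.3 Two Lemmas for the Lower Bounds

**Lemma C.2.** Let $\eta^{2/3}\le a\le\eta^{1/3}$. The function $S$ is invariant under reflections of coordinates, and $0\le S\lesssim\eta$. For slopes in the ball of radius $L-\kappa$,

$$|S(w)-S(w')|\lesssim\eta\big(\big||w|-|w'|\big|+a\big),\tag{C.4}$$

$$2S(w)-S(w+b)-S(w-b)\ge c\eta|b|^2.\tag{C.5}$$

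*Proof.* Reflection invariance is clear. The zero function shows $S\ge0$, and (A.4) with $Q=\Omega$ shows $S\lesssim\eta$.

The constraints are jointly convex in $(w,u)$, so $S$ is concave on $\{|w|<L\}$. Its Lipschitz constant on the smaller ball is therefore $\lesssim\eta$. If $D$ is the ball inscribed in $\Omega$, then $\mathbb EU(D,w)$ depends only on $|w|$. Together with (C.2), this proves (C.4).

For (C.5), apply Lemma B.2 with $y=\xi$ and $\Delta_i^\pm=\pm\tau\eta\xi_ib$, where $\tau>0$ is a small constant. These displacements preserve the law of the sample on the torus. By (B.1),

$$\langle r,\xi\rangle_p\ge\|\xi\|_p^2-\max_i|\xi_i|\,\big(V_w(x,\xi)/a+a/2\big).$$

The expectation of the right side tends to one, since $V_w\lesssim\eta$ w.h.p. Hence

$$S(w+b)+S(w-b)-2S(w)\le(C\tau^2-\tau)\eta|b|^2.$$

Take $\tau$ small. ∎

**Lemma C.3** (Flattening a Kink)**.** Let $f$ be piecewise affine and nonconstant. There are vectors $v^+\ne v^-$ of length at most $\operatorname{Lip}f$ with the following property. For all small $t$ there is a piecewise affine $q$, with a bounded number of pieces, such that:

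1. $|q|\le Ct$, the support of $q$ has volume $\asymp t$, and $\operatorname{Lip}(f+q)\le\operatorname{Lip}f$.
2. On this support, apart from a set of volume $O(t^2)$, we have $\nabla(f+q)=\bar v:=(v^++v^-)/2$.
3. Either $\nabla f$ equals $v^+$ on half of the support and $v^-$ on the other half, or it equals $v^+$ throughout and $v^-$ is a coordinate reflection of $v^+$.

*Proof.* Extend $f$ to $\mathbb R^d$ by reflections. The extension is periodic and nonconstant, so its gradient jumps across some small $(d-1)$-dimensional cube $\Sigma$. We may take $\Sigma$ inside $\Omega$ or inside one of its faces, with constant gradients $v^\pm$ on the two sides.

Let $s$ be the normal coordinate and $x'$ the tangential coordinates. Near $\Sigma$ we have $f(x)=\bar v\cdot x+\mu|s|+\text{const}$, with $\mu\ne0$. Let $\delta(x')$ be the distance to the complement of $\Sigma$ within its hyperplane. On $\Omega$ put

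$$q(x)=\mu\big(\min\{t,c\,\delta(x')\}-|s|\big)_+.$$

Strict convexity of the Euclidean ball gives $|\bar v|<\operatorname{Lip}f$. For small $c$, the function $q$ therefore has all three properties. ∎

### C.4 The Lower Bounds

By (C.2) and (C.3) with $t=a$,

$$\mathbb EF(h)-\int_\Omega S(\nabla f)\lesssim\eta\big(a+\mathbb E\|h\|_2^2/a^2\big).\tag{C.6}$$

We bound the left side from below by constructing competitors. By Lemma A.1, it suffices to bound $\mathbb E\|h\|_2^2$ from below.

**The case $d\ge3$.** Let $t=c_0\eta^{1/2}$ with $c_0$ small, and let $a=t/\Lambda$ with $\Lambda$ a large power of $\log p$. Take $q$ from Lemma C.3. On each affine piece $D$ of $f+q$, add to $q$ the maximizer for $U(D,\nabla(f+q))$. The result is an admissible error function.

We have $\mathbb E\langle\xi,q\rangle_p=0$, and the quadratic terms involving $q$ have expectation $O(t^3)$. So (C.2) gives

$$\mathbb EF(h)\ge\int_\Omega S(\nabla(f+q))-Ct^3-C(\log p)^C\eta a.$$

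Lemmas C.2 and C.3 give

$$\int_\Omega\big[S(\nabla(f+q))-S(\nabla f)\big]\ge c\eta t-C(\log p)^C\eta t^2.$$

For small $c_0$ and large $\Lambda$, the left side of (C.6) is thus at least $c\eta t/2$, and the term in $\eta a$ on its right side can be absorbed. Hence $\mathbb E\|h\|_2^2\gtrsim a^2t\simeq\eta^{3/2}$.

**The case $d=2$.** Let $\lambda$ be a large negative power of $\log p$, and put $t=(\eta\lambda)^{1/2}$ and $a=\lambda t$. Choose a piece with gradient $v\ne0$, and an orthonormal basis with $e_1$ parallel to $v$.

Fill a fixed fraction of this piece with disjoint rectangles $B$ having sides $t/\lambda$ along $e_1$ and $t/\sqrt\lambda$ along $e_2$. Let $q_B$ be the pyramid of height $t$ over $B$. Its four triangular faces have gradients $\pm2\lambda e_1$ and $\pm2\sqrt\lambda e_2$. In every case,

$$|v\pm\nabla q_B|=|v|+O(\lambda).$$

Let $U_B^\pm$ be the sum of $U(D,v\pm\nabla q_B)$ over the four triangles $D$. Each triangle has $m_D(Ca)\le C'at/\lambda\le C'\lambda|B|$. By (C.2) and (C.4),

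$$|B|S(v)-\mathbb EU_B^\pm\lesssim\eta\lambda|B|.$$

Put $G_B=\langle\xi,q_B\rangle_p$. Given the sites, $G_B$ is a centered Gaussian, and $\mathbb E|G_B|\ge ct\sqrt{|B|/p}$ because $p|B|\ge1$. Let $N_B$ be the number of sites in $B$. By the Gaussian Poincaré inequality, the conditional standard deviation of $U_B^\pm$ is at most $a\sqrt{N_B}/p$.

Adding a constant cannot decrease the expected absolute value of a symmetric variable. Therefore

$$\mathbb E\Big|G_B+\frac{U_B^+-U_B^-}2\Big|\ge(ct-a)\sqrt{|B|/p}\ge c'\eta\lambda^{3/4}|B|.$$

It follows that

$$\mathbb E\max_\pm\{\pm G_B+U_B^\pm\}\ge|B|\big(S(v)+c'\eta\lambda^{3/4}-C(\log p)^C\eta\lambda\big).$$

On each $B$, use the better sign of $q_B$ together with the corresponding maximizers. On the rest of each piece $P_k$, use the maximizer for $U(\cdot,v_k)$. These remaining regions have total $m_D(Ca)\le C'\lambda$. The quadratic terms involving the pyramids cost at most $2t^2=2\eta\lambda$.

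The left side of (C.6) is therefore at least $c\eta\lambda^{3/4}-C(\log p)^C\eta\lambda$, which exceeds $c\eta\lambda^{3/4}/2$ for our choice of $\lambda$. Since $a$ is polynomially small, (C.6) gives $\mathbb E\|h\|_2^2\gtrsim a^2\lambda^{3/4}\simeq p^{-1/2}$. ∎

## D PROOF OF THEOREM 3.1

Put

$$\gamma=\frac{d+1}{2d},\qquad\alpha=\min\{\gamma,2/3\},\qquad s_*=\eta^{1/(2-\alpha)}.$$

The claimed rate is $s_*^2$.

### D.1 A Local Bound

We show that w.h.p.

$$\langle\xi,h\rangle_p\lesssim\eta\,\max(\|h\|_2,\eta)^\alpha.\tag{D.1}$$

By (A.2), it suffices to bound the contribution of one piece $P$ when $\|h\|_2\le s$, for each dyadic $s\in[\eta,C]$. Rotate coordinates so that $\nabla f=Le_1$ on $P$. For $x,x'\in P$ we then have

$$h(x')-h(x)\le L\big(|x'-x|-e_1\cdot(x'-x)\big).\tag{D.2}$$

In particular, $h$ is nonincreasing along $e_1$.

Fix a dyadic $t_0\asymp s^{2/3}$. Consider the maximal dyadic cubes $Q$ of side at least $t_0$ whose concentric dilates $7Q$ lie in $P$. Those of side $t$ are within $Ct$ of $\partial P$, so their total volume is at most $Ct$.

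The rest of $P$ is covered by other dyadic cubes of side $t_0$, with total volume at most $Ct_0$. Extend $h$ beyond $\Omega$ by reflection. By (A.4) with $E=P$ and Cauchy–Schwarz, these cubes contribute

$$\lesssim\eta(t_0+st_0^{-1/2})\asymp\eta s^{2/3}.$$

Now take a maximal cube $Q$ of side $t$. Choose a power of four $\lambda\le1$ with $\lambda\asymp st^{-3/2}$. Split $Q$ into boxes of length $t$ along $e_1$ and width $\sqrt\lambda\,t$ in the other directions.

A box of this shape has volume $1/p$ when its length is $l_*=\eta\lambda^{\gamma-1}$. Since $3(1-\gamma)/2\le1$, we have $l_*\le C\eta t/t_0\le t$, so (A.3) applies. A sub-box $B$ of length $l\ge l_*$ satisfies $\sqrt{|B|/p}\le|B|l_*/l$. By (D.2),

$$\operatorname{osc}_Bh\le h_{B-2le_1}-h_{B+2le_1}+Ld\lambda l.$$

If $H$ is nonincreasing on $[-3t,4t]$ and $l\le t$, then

$$\int_0^t\big(H(z-2l)-H(z+2l)\big)\,dz\le4l\big(H(-2t)-H(3t)\big)\le\frac{4l}t\int_{-3t}^{4t}|H|.$$

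Apply this on each line parallel to $e_1$, and sum (A.3) over all levels. This yields

$$|\langle\xi,h1_Q\rangle_p|\lesssim l_*\Big(\frac1t\int_{7Q}|h|+\lambda|Q|\Big).$$

For fixed $t$ the cubes $7Q$ have bounded overlap. The cubes of side $t$ therefore contribute

$$\lesssim l_*(st^{-1/2}+\lambda t)\asymp\eta s^\gamma t^{1-3\gamma/2}.$$

This is largest at an endpoint of the range $t_0\le t\le C$, where it is at most $C\eta(s^{2/3}+s^\gamma)$. Summing over dyadic $t$ proves (D.1).

Taking $u=0$ in (A.1) gives $\|h\|_p^2\le\langle\xi,h\rangle_p$. With (D.1) and Lemma A.1, we conclude that $R_L(f)\lesssim s_*^2$.

### D.2 The Lower Bound

The following construction applies to any $L$-Lipschitz signal $f$. Let $g_0$ be $L$-Lipschitz on $\Omega$, and let $0<\lambda\le1$. Suppose $\Omega$ contains $M$ disjoint boxes of length $l_*=\eta\lambda^{\gamma-1}$ along $e_1$ and width $\sqrt\lambda\,l_*$. Suppose also that on them $\nabla g_0$ is parallel to $e_1$, with length at most $(1-\lambda)L$.

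Let $\varphi_B$ be a fixed smooth bump rescaled to the box $B$, and set

$$u=c\lambda l_*\sum_B\operatorname{sign}(\langle\xi,\varphi_B\rangle_p)\,\varphi_B.$$

For small $c$, on each box $|\nabla(g_0+u)|^2\le L^2\big((1-\lambda/2)^2+\lambda/4\big)\le L^2$. Each box has volume $1/p$, so $\mathbb E|\langle\xi,\varphi_B\rangle_p|\ge c/p$. Using $g_0+u-f$ as a competitor gives

$$\mathbb EF(h)\ge c\eta\lambda^\gamma M/p-\|g_0-f\|_2^2-C\eta^2.\tag{D.3}$$

We apply this to a zigzag in two ways.

- For $d\ge3$, take $g_0=(1-\lambda)f$ and $\lambda=c_0s_*$. One piece contains $M\asymp p$ boxes.
- For $d=2$, take $g_0=f+q$ from Lemma C.3 with $t=c_0\eta^{1/2}$, and the constant $\lambda=1-|\bar v|/L$. The flattened region contains $M\asymp pt$ boxes.

For small $c_0$, both choices give $\mathbb EF(h)\ge cs_*^2=c\eta s_*^\alpha$. On the other hand, (D.1) and Jensen's inequality give

$$\mathbb EF(h)\lesssim\eta(\mathbb E\|h\|_2^2+\eta^2)^{\alpha/2}.$$

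Since $s_*/\eta$ is a positive power of $p$, we get $\mathbb E\|h\|_2^2\gtrsim s_*^2$. Lemma A.1 completes the proof. ∎

To finish Theorem 2.1, take $f=g_0=0$ and $\lambda=1$ in (D.3). Then

$$c\eta\le\mathbb E\langle\xi,\widehat f\rangle_p=\mathbb E\langle\xi,\widehat f-\bar f\rangle_p\le(\mathbb E\|\widehat f-\bar f\|_p^2)^{1/2}.\qquad∎$$

## E PROOF OF COROLLARY 3.3

Let $R$ denote the relevant rate. Since $d\ge4$, the ratio $R/\zeta^2$ grows as a power of $p$. Theorem 2.1, together with Theorem 2.2 or 3.1, therefore gives $\|\bar f-f\|_2^2\simeq R$ and $\|h\|_p^2\simeq R$ w.h.p.

For fixed sites, let $\Pi$ be the projection onto $K_L$, and define

$$h_\omega=\Pi(\beta^*+\omega\xi)-\beta^*,\qquad e(\omega)=\mathbb E_\xi\|h_\omega\|_p^2.$$

Apply Markov's inequality to the conditional failure probability, and use $\|h_1\|_p\le\|\xi\|_p$. This shows that $e(1)\simeq R$ on a set of sites whose probability tends to one. Fix any sequence of such configurations.

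Adding the variational inequalities for $h_\omega$ and $h_1$ gives $\langle h_\omega/\omega-h_1,h_\omega-h_1\rangle_p\le0$. By Cauchy–Schwarz, $\|h_\omega\|_p$ then lies between $\|h_1\|_p$ and $\omega\|h_1\|_p$. Thus

$$\min(1,\omega^2)\,e(1)\le e(\omega)\le\max(1,\omega^2)\,e(1).\tag{E.1}$$

We use Han [2023, Proposition 2.1 and Theorem 2.2], which in our normalization state the following for any closed convex constraint containing $\beta^*$. If $n>\lim_{\omega\to\infty}\mathbb E|\Pi(\omega\xi)|^2/\omega^2$, then the equations

$$r^2=e(\omega),\qquad\omega^2=(r^2+\sigma^2)p/n$$

have a unique positive solution. Suppose also that $r=O(1)$, that $n/\log p\to\infty$, and that

$$\limsup\ \sigma^{-2}\big(\omega\,\mathbb E_\xi\langle\xi,h_\omega\rangle_p-e(\omega)\big)<1.$$

Then any solution of (1.1) satisfies

$$|\widehat\beta-\beta^*|^2/p=(1+o_P(1))\,r^2+O_P(\log p/n).$$

Here $K_L$ is the sum of a line and a bounded set, so the limit in the first condition equals $1$. Since $e(1)\to0$, (E.1) gives $r\to0$, $\omega\asymp1$ and $r^2\asymp e(1)$. The last condition holds because $\mathbb E_\xi\langle\xi,h_\omega\rangle_p\le r$. Finally, $\log p/n$ is polynomially smaller than $R$. ∎
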